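\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bS}{\mathbb{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Linear Matrix Inequalities with an Error Bound\\
for Every Right-Hand Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dang and Lan obtained linearly convergent first-order algorithms for a Linear
Matrix Inequality (LMI) $\A x\preceq B$ when the range of $\A$ contains a
positive definite matrix, and for linear inequalities under feasibility alone.
Neither rate depends on $B$. In this paper, we determine the operators $\A$ for
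which such guarantees hold. For a single LMI, we give a normal form for the
operators that admit a Lipschitz error bound for every feasible $B$. Any other
operator has a feasible $B$ for which no H\"older exponent above $1/2$ is valid
and strong duality fails for some objective. If the constant must be
independent of $B$, the only nonzero operators beyond those of Dang and Lan are
the ones whose range is the hyperplane orthogonal to a positive definite
matrix. For a system of LMIs, such a constant exists if and only if every
extreme dual certificate attains the Barvinok--Pataki rank bound. Finally, we
show that this condition is coNP-hard to decide for linear inequalities
together with one LMI of order two.
\end{abstract}

\section{Introduction}

Linear Matrix Inequalities (LMIs) are the feasibility problems of Semi-definite
Programming (SDP). Large instances are often solved by first-order methods. The
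speed of these methods depends on an error bound, which estimates the distance
to the feasible set by the constraint violation. Dang and Lan \cite{DL} showed
that a restarted subgradient method, a restarted Nesterov method and a
bundle-level method converge linearly for $\A x\preceq B$ when the range of
$\A$ contains a positive definite matrix. For linear inequalities, they removed
this assumption by means of Hoffman's bound \cite{Hof}. In both cases the rate
depends only on $\A$ and is valid for every feasible $B$. We ask which other
operators behave in this way.

Error bounds for a given LMI have been studied extensively. Lipschitz bounds
under Slater type conditions are due to Deng and Hu \cite{DH}, Zhang
\cite{Zha}, Az\'e and Hiriart-Urruty \cite{AH}, and Jourani and Ye \cite{JY}.
Without such conditions, Sturm \cite{Stu} proved H\"older bounds whose exponent
is controlled by the singularity degree. Nishijima, Li and Louren\c{c}o
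\cite{NLL} recently made the constants explicit. These H\"older bounds depend
on the right-hand side through facial reduction. Formulas for the best constant
over all right-hand sides are known for finite systems of linear inequalities
\cite{GHR,KT,PVZ} and for semi-infinite ones \cite{CCP}. Walkup and Wets
\cite{WW} showed that only polyhedra have Lipschitz continuous sections in
every direction. Hence some LMI operators have no Hoffman constant, but this
does not tell which.

Similar questions arise in duality theory. Pataki \cite{Pat17,Pat19}
characterized the pairs $(\A,B)$ that are \emph{well behaved}, meaning that
strong duality with dual attainment holds for every bounded objective. The
geometry of the case $B=0$ was developed by Jiang and Sturmfels \cite{JS}.
Schurr, Tits and O'Leary \cite{STO} characterized the operators with zero
duality gap for all objectives and right-hand sides. They do not require dual
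attainment, and their property is generic.

To our knowledge, the operators for which every feasible right-hand side has a
Lipschitz error bound, or is well behaved, have not been classified. We prove
the following.
\begin{itemize}
\item For a single LMI these two classes coincide, and they have an explicit
normal form (Theorem~\ref{thm:normal}). If the range of $\A$ has codimension at
least two, the assumption of \cite{DL} is necessary for almost every operator
(Corollary~\ref{cor:generic}).
\item For a single LMI with $\A\neq0$, a constant independent of $B$ exists
under the assumption of \cite{DL} and in exactly one other case
(Theorem~\ref{thm:single}).
\item For a system of LMIs, such a constant exists exactly when a rank
inequality holds with equality (Theorem~\ref{thm:system}). This criterion
contains both cases treated in \cite{DL}.
\end{itemize}
We use the rank bound of Barvinok \cite{Bar95} and Pataki \cite{Pat98}, a
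topological argument of Barvinok \cite{Bar01}, and Pataki's characterization of
well behaved pairs. The main new steps are the necessity part of
Theorem~\ref{thm:system} and the dimension count in Lemma~\ref{lem:rigid}.

The remainder of the paper proceeds as follows. Section~2 states the problem.
Section~3 treats constants independent of $B$ for systems of LMIs, and
Section~4 contains the two classifications for a single LMI. Section~5 shows
that the same conditions decide the linear convergence of the two restarted
algorithms. Section~6 considers linear inequalities with one additional LMI,
and Section~7 concludes.

\section{The problem of interest}

In this section, we define the error bound constants and collect two standard
facts.

Let $\bS$ be the space of block diagonal real symmetric matrices with $p$
blocks of orders $n_1,\dots,n_p$, with the trace inner product, and let
$n=\sum_jn_j$. Given $A_1,\dots,A_m\in\bS$ and $B\in\bS$, we consider
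\[
S(B)=\{x\in\R^m:\A x\preceq B\},\qquad \A x=x_1A_1+\dots+x_mA_m .
\]
The block structure is part of the data, because it determines which right-hand
sides are allowed. The case $p=1$ is a single LMI with an arbitrary symmetric
$B$. The case $n_1=\dots=n_p=1$ is a system of linear inequalities.

We call $B$ \emph{feasible} if $S(B)\ne\emptyset$. The symbol $\|\cdot\|$
denotes the Euclidean norm of a vector and the spectral norm of a matrix. As in
\cite{DL}, the violation is measured through the largest eigenvalue
$\lambda_1$:
\begin{equation}\label{eq:f}
f_B(x)=\max\{\lambda_1(\A x-B),0\}
=\min\{\epsilon\ge0:x\in S(B+\epsilon I)\}.
\end{equation}
For feasible $B$, let $H(\A,B)\in[0,\infty]$ be the least constant $H$ with
\[
\dist(x,S(B))\le Hf_B(x)\qquad\text{for all }x\notin S(B).
\]
The \emph{Hoffman constant} $H(\A)$ is the supremum of $H(\A,B)$ over all
feasible $B$. By \eqref{eq:f}, it is also the Lipschitz constant of
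$B\mapsto S(B)$ on its domain, in the Hausdorff distance. Finiteness of these
constants is unaffected by an invertible linear change of variables, and by a
congruence $X\mapsto Q^TXQ$ with $Q$ invertible and block diagonal.

Our problem is to decide when $H(\A)<\infty$, and when $H(\A,B)<\infty$ for
every feasible $B$. The standing assumption of \cite{DL}, which we do not
impose, can be written as follows.

\begin{assumption}\label{ass}
There exists $d\in\R^m$ such that $\A d\succeq I$.
\end{assumption}

Under A\ref{ass} we have $x-f_B(x)d\in S(B)$, so $H(\A)\le\|d\|$. Taking $B=-I$
and $x=0$ then shows that $H(\A)=\min\{\|d\|:\A d\succeq I\}$. This is the best
value of the constant $\mu$ of \cite{DL}.

Let $\A^*$ be the adjoint of $\A$, and put
\[
\K=\{Y\in\bS:Y\succeq0,\ \A^*Y=0\}.
\]
By the theorem of the alternative, a linear subspace of $\bS$ contains a
positive definite matrix if and only if its orthogonal complement contains no
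nonzero positive semidefinite matrix. Thus A\ref{ass} holds if and only if
$\K=\{0\}$. We call the nonzero elements of $\K$ \emph{certificates}. A
certificate is \emph{extreme} if it spans an extreme ray of $\K$. Every
certificate $Y$ is a sum of extreme ones, and their ranges lie in the range of
$Y$.

Subspaces of $\R^n$ will always be products $V=V_1\times\dots\times V_p$ with
$V_j\subseteq\R^{n_j}$. The \emph{type} of $V$ is $(r_1,\dots,r_p)$, where
$r_j=\dim V_j$, and its \emph{support} is $J(V)=\{j:r_j>0\}$. The matrices in
$\bS$ with range in $V$ form a space $\bS(V)$ of dimension
\[
t(V)=\sum_{j=1}^p r_j(r_j+1)/2 .
\]
Let $P_V$ be the orthogonal projector onto $V$. We write $X|_V=P_VXP_V$, and
$\A|_V$ for the operator $x\mapsto(\A x)|_V$. The operator $\A_J$ keeps only
the blocks of $\A x$ indexed by $J$. Finally, let $W(V)=\bS(V)\cap\ker\A^*$.
This is the orthogonal complement of the range of $\A|_V$ in $\bS(V)$, so
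\begin{equation}\label{eq:dim}
\dim W(V)=t(V)-\rank\A|_V\ \ge\ t(V)-\rank\A_{J(V)} .
\end{equation}
We call $V$ \emph{independent} if $W(V)=\{0\}$.

The first lemma is the usual rank reduction argument \cite{Bar95,Pat98}.

\begin{lemma}\label{lem:rank}
a) For every $Y\succeq0$ in $\bS$ there is $Y'\succeq0$ in $\bS$ such that
$\A^*Y'=\A^*Y$ and the range of $Y'$ is independent and contained in that of
$Y$.

b) A certificate $Y$ with range $V$ is extreme if and only if $W(V)=\R Y$. In
that case,
\begin{equation}\label{eq:BP}
t(V)-1=\rank\A|_V\le\rank\A_{J(V)} .
\end{equation}
\end{lemma}

\begin{proof}
a) Let $V$ be the range of $Y$. If $0\ne\Delta\in W(V)$, the line $Y+\R\Delta$
leaves the semidefinite cone at a matrix whose range is strictly contained in
$V$. Replace $Y$ by that matrix and repeat.

b) If $\Delta\in W(V)\setminus\R Y$, then $Y\pm s\Delta\in\K$ for small $s$, so
$Y$ is not extreme. Conversely, if $Y$ is a sum of elements of $\K$, they all
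lie in $W(V)$. Relation \eqref{eq:BP} follows from \eqref{eq:dim}.
\end{proof}

Inequality \eqref{eq:BP} is the Barvinok--Pataki bound. We call an extreme
certificate \emph{tight} if it attains this bound. Equivalently,
$(\A x)|_V=0$ implies $\A_{J(V)}x=0$.

\begin{lemma}\label{lem:pert}
Let $X,Z\in\bS$, where $Z\succeq0$ has kernel $V$. Suppose that
$X|_V\preceq aP_V$ with $a\ge0$. Then $\lambda_1(sX-Z)\le as+O(s^2)$ for $s>0$.
\end{lemma}

\begin{proof}
Choose $\zeta>0$ with $Z\succeq\zeta(I-P_V)$. For a unit vector $u=v+w$ with
$v\in V$ and $w\perp V$,
\[
u^T(sX-Z)u\le as+3s\|X\|\|w\|-\zeta\|w\|^2
\le as+\frac{9s^2\|X\|^2}{4\zeta}. \qedhere
\]
\end{proof}

\section{The Hoffman constant of a system of LMIs}

In this section, we characterize the finiteness of $H(\A)$ for any block
structure. We begin with the semidefinite version of a classical formula for
linear inequalities, see \cite{GHR,KT,PVZ}.

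\begin{lemma}\label{lem:formula}
With the convention $\sup\emptyset=0$,
\[
H(\A)=\sup\left\{\frac{\tr Y}{\|\A^*Y\|}:\ 0\ne Y\in\bS,\ Y\succeq0,\
\text{the range of $Y$ is independent}\right\}.
\]
\end{lemma}

\begin{proof}
Denote the supremum by $\chi$. To prove $H(\A)\le\chi$, we may assume
$\chi<\infty$. Let $B$ be feasible, let $\epsilon>0$, and let $\bar x$ be the
projection of $x$ onto $S(B+\epsilon I)$. Slater's condition holds for this
set, so there is $Y\succeq0$ in $\bS$ with
\[
x-\bar x=\A^*Y,\qquad (B+\epsilon I-\A\bar x)Y=0 .
\]
By Lemma~\ref{lem:rank}a), we may assume that the range of $Y$ is independent.
Then
\[
\|x-\bar x\|^2=\langle Y,\A x-B-\epsilon I\rangle\le f_B(x)\tr Y
\le\chi f_B(x)\|x-\bar x\|.
\]
As $\epsilon\to0$, the points $\bar x$ have a cluster point, which lies in
$S(B)$. Hence $H(\A,B)\le\chi$.

For the reverse inequality, let $Y\succeq0$ be nonzero with independent range
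$V$. Put $g=\A^*Y$ and $B=I-P_V$. Then $0\in S(B)$, and
$\langle g,x\rangle\le\langle Y,B\rangle=0$ for all $x\in S(B)$. By
\eqref{eq:dim} there is $h$ with $(\A h)|_V=P_V$, and so
$\langle g,h\rangle=\tr Y$. For $s>0$ we obtain
\[
\dist(sh,S(B))\ge s\,\tr Y/\|g\|,\qquad f_B(sh)\le s+O(s^2),
\]
where the second estimate is Lemma~\ref{lem:pert}. Letting $s\to0$ gives
$H(\A,B)\ge\tr Y/\|g\|$.
\end{proof}

For linear inequalities there are finitely many subspaces $V$, so the supremum
is finite. In general, independent subspaces may converge to one that carries a
certificate. The next theorem shows that excluding this forces a rigid
structure.

\begin{theorem}\label{thm:system}
The following statements are equivalent.
\begin{itemize}
\item[1)] $H(\A)<\infty$.
\item[2)] Every extreme certificate is tight.
\item[3)] If $V$ is the range of an extreme certificate, then so is every
subspace of the same type as $V$.
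\end{itemize}
If they hold, the $j$-th block of every extreme certificate has rank $0$, $1$
or $n_j$.
\end{theorem}

\begin{proof}
\textbf{1) implies 2).} Let $Y$ be an extreme certificate whose range $V$ has
type $(r_1,\dots,r_p)$. Let $\mathcal R$ be the space of block diagonal
matrices with blocks of sizes $n_j\times r_j$, and write $Y=R_0R_0^T$ with
$R_0\in\mathcal R$. For $R\in\mathcal R$ define
\[
\Phi_R(x)=R^T(\A x)R .
\]
We regard $\Phi_R$ as a map into the block diagonal symmetric matrices with
blocks of orders $r_j$, a space of dimension $t(V)$. Its adjoint is
$\Phi_R^*(\Lambda)=\A^*(R\Lambda R^T)$.

As $R\to R_0$, we have $\A^*(RR^T)\to0$ and $\tr RR^T\to\tr Y>0$. By
Lemma~\ref{lem:formula}, the range of $R$ is therefore not independent when $R$
is near $R_0$. For such $R$ we get $\rank\Phi_R\le t(V)-1$. Equality holds at
$R_0$ by \eqref{eq:BP}, and hence in a neighborhood of $R_0$. Since the rank is
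constant there, the orthogonal projectors onto $\ker\Phi_R$ and $\ker\Phi_R^*$
are smooth functions of $R$.

Let $\Lambda(R)$ be the projection of $I$ onto $\ker\Phi_R^*$. Then
$\Lambda(R_0)=I$, so $\Lambda(R)$ is invertible near $R_0$. For each fixed $x$,
the identity $\langle R^T(\A x)R,\Lambda(R)\rangle=0$ holds for all $R$.
Differentiate it in a direction $G\in\mathcal R$, at a point $R$ where
$\Phi_R(x)=0$. The term containing the derivative of $\Lambda$ vanishes, and we
are left with $\langle(\A x)R\Lambda(R),G\rangle=0$. Since
$(\A x)R\Lambda(R)\in\mathcal R$ and $G$ is arbitrary, we conclude that, for
all $R$ near $R_0$,
\begin{equation}\label{eq:ker}
R^T(\A x)R=0\quad\Longrightarrow\quad(\A x)R=0 .
\end{equation}

Now fix $x\in\ker\Phi_{R_0}$ and $G\in\mathcal R$. Let $x(s)$ be the projection
of $x$ onto $\ker\Phi_{R_0+sG}$. By \eqref{eq:ker}, $(\A x(s))(R_0+sG)=0$ for
small $s$. Differentiating at $s=0$ gives
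\begin{equation}\label{eq:second}
(\A x'(0))R_0+(\A x)G=0 .
\end{equation}
Multiply \eqref{eq:second} on the left by $R_0^T$. Since $R_0^T(\A x)=0$, we
obtain $\Phi_{R_0}(x'(0))=0$. By \eqref{eq:ker}, the first term of
\eqref{eq:second} is then zero. Thus $(\A x)G=0$ for every $G\in\mathcal R$,
which means $\A_{J(V)}x=0$. Hence $Y$ is tight.

\medskip\noindent
\textbf{2) implies 3).} By 2) and \eqref{eq:dim},
\begin{equation}\label{eq:dep}
W(V')\ne\{0\}\ \text{ if $V'$ has the type of the range of an extreme
certificate.}
\end{equation}
Fix such a type. The subspaces of this type form a product of Grassmannians,
which is connected. Let $\Omega$ be the nonempty subset of those that are
ranges of extreme certificates. It suffices to show that $\Omega$ is open and
closed.

Suppose that $V^\nu\to V\in\Omega$, and let $Y$ be a certificate with range
$V$. By \eqref{eq:dep} and the lower semicontinuity of the rank in
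\eqref{eq:dim}, $W(V^\nu)$ is a line for large $\nu$. Let $\Delta^\nu$ span it,
with $\|\Delta^\nu\|=\|Y\|$ and $\langle\Delta^\nu,Y\rangle\ge0$. All cluster
points of $\Delta^\nu$ lie in $W(V)=\R Y$, so $\Delta^\nu\to Y$. For large
$\nu$, the matrix $\Delta^\nu\in\bS(V^\nu)$ therefore has $\dim V^\nu$ positive
eigenvalues. It is then an extreme certificate with range $V^\nu$. So $\Omega$
is open.

Suppose now that $V^\nu\in\Omega$ and $V^\nu\to V$. The corresponding
certificates of trace one have a cluster point in $\K\cap\bS(V)$. Hence some
extreme certificate has range $V^0\subseteq V$. If $V^0\ne V$, take any
$V'\in\Omega$ and a proper subspace $V''\subset V'$ of the same type as $V^0$.
By \eqref{eq:dep}, $\{0\}\ne W(V'')\subseteq W(V')$. This is impossible,
because $W(V')$ is spanned by a matrix with range $V'$. So $V=V^0\in\Omega$,
and $\Omega$ is closed.

\medskip\noindent
\textbf{3) implies 1).} Suppose that $H(\A)=\infty$. By
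Lemma~\ref{lem:formula} there are $Y^\nu\succeq0$ of trace one, with
independent ranges $V^\nu$, such that $\A^*Y^\nu\to0$. We may assume that
$Y^\nu$ converges to a certificate $Y$. Choose an extreme certificate whose
range $V$ lies in that of $Y$. The rank of each block is lower semicontinuous.
So for large $\nu$, $V^\nu$ contains a subspace of the same type as $V$. By 3),
this subspace is the range of a certificate, which contradicts the independence
of $V^\nu$.

\medskip\noindent
\textbf{The ranks of the blocks.} Here we follow the argument of \cite{Bar01}.
Assume 1)--3). Suppose that the range $V$ of an extreme certificate has, say,
$\dim V_1=r$ with $2\le r<n_1$. Choose $U_1\supset V_1$ of dimension $r+1$, and
put $U=U_1\times V_2\times\dots\times V_p$. Tightness gives
$\rank\A|_U=t(V)-1$. Since $t(U)=t(V)+r+1$, we have $\dim W(U)=r+2$. Hence the
compact convex set
\[
\Gamma=\{Y\in W(U):Y\succeq0,\ \tr Y=1\}
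\]
has dimension at most $r+1$.

By 3), each hyperplane $V_1'$ of $U_1$ determines a unique element of $\Gamma$
in $\bS(V_1'\times V_2\times\dots\times V_p)$. This element is an extreme point
of $\Gamma$. It determines $V_1'$ through its range, and it depends
continuously on $V_1'$ by compactness and uniqueness. We obtain a continuous
injection of the projective space $\mathbb{RP}^r$ into the relative boundary of
$\Gamma$, and hence into the $r$-sphere. Its image is closed by compactness and
open by invariance of domain. So $\mathbb{RP}^r$ is homeomorphic to the
$r$-sphere. This is false for $r\ge2$, because only the sphere is simply
connected.
\end{proof}

The criterion is often easy to apply. Let the variable be a symmetric matrix
$X$ of order $q\ge2$. The system $X\preceq B_1$, $-\tr X\le b$ is not
polyhedral and violates A\ref{ass}. Its only certificate up to scaling is
$(I,1)$, which is tight, so it has a Hoffman constant. The system
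$X\preceq B_1$, $-X\preceq B_2$ has none, because at the extreme certificates
$(vv^T,vv^T)$ inequality \eqref{eq:BP} reads $1<q(q+1)/2$.

\section{Error bounds for a single LMI}

In this section we take $p=1$. We first classify the operators with
$H(\A)<\infty$, and then those with $H(\A,B)<\infty$ for each feasible $B$.

\subsection{The classification}

\begin{theorem}\label{thm:single}
Let $p=1$ and $\A\ne0$. Then $H(\A)<\infty$ if and only if either A\ref{ass}
holds, or the range of $\A$ is $\{X:\langle Y,X\rangle=0\}$ for some
$Y\succ0$.
\end{theorem}

\begin{proof}
In the first case there are no certificates. In the second case all
certificates have range $\R^n$, so they are tight. Thus $H(\A)<\infty$ by
Theorem~\ref{thm:system}.

Conversely, suppose that $H(\A)<\infty$ and A\ref{ass} fails. Take an extreme
certificate $Y$, of rank $r$. Theorem~\ref{thm:system} gives $r\in\{1,n\}$ and
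$\rank\A=r(r+1)/2-1$. Since $\A\ne0$, we have $r=n$. So $Y\succ0$, and the
range of $\A$ is the whole hyperplane orthogonal to $Y$.
\end{proof}

For example, let $\A$ be an isometry onto the matrices of trace zero with the
Frobenius norm. The independent subspaces are the proper ones, and
$\|\A^*Y\|^2=\|Y\|_F^2-(\tr Y)^2/n$. Lemma~\ref{lem:formula} gives
$H(\A)=\sqrt{n(n-1)}$, attained at a projector of rank $n-1$.

We now allow the constant to depend on $B$. Following \cite{Pat17,Pat19}, a
feasible $B$ is \emph{well behaved} if, whenever
$\sup\{\langle c,x\rangle:x\in S(B)\}$ is finite, this supremum equals
$\langle B,Y\rangle$ for some $Y\succeq0$ with $\A^*Y=c$.

\begin{theorem}\label{thm:normal}
Let $p=1$. The following statements are equivalent.
\begin{itemize}
\item[1)] $H(\A,B)<\infty$ for every feasible $B$.
\item[2)] For every feasible $B$ and every $\bar x\in S(B)$, there are
$\gamma>1/2$ and $\kappa$ such that $\dist(x,S(B))\le\kappa f_B(x)^\gamma$ for
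all $x$ near $\bar x$.
\item[3)] Every feasible $B$ is well behaved.
\item[4)] After a congruence and an invertible linear change of variables
$x=(y,z)$,
\begin{equation}\label{eq:normal}
\A(y,z)=\begin{pmatrix}T(y)&C(y)^T&0\\ C(y)&D(y)+E(z)&0\\ 0&0&0\end{pmatrix}.
\end{equation}
Here $T$ is a linear bijection onto the symmetric matrices of some order $k$
with trace zero, the maps $C,D,E$ are linear, and $E(d)\succeq I$ for some $d$.
Any of the three diagonal blocks, and either group of variables, may be absent.
\end{itemize}
If these statements fail, there is one feasible $B$ that violates both 2) and
3).
\end{theorem}

Observe that A\ref{ass} is the case where only the second block is present, and
the hyperplane in Theorem~\ref{thm:single} is the case where only the first is
present. The class in Theorem~\ref{thm:normal} is strictly larger. For
instance,
\[
\A(y_1,y_2,z)=\begin{pmatrix}y_1&y_2&0\\ y_2&-y_1&0\\ 0&0&z\end{pmatrix}
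\]
has a finite constant for every feasible $B$, but these constants are
unbounded. The class is nevertheless small.

\begin{corollary}\label{cor:generic}
Let $p=1$ and $m\ge1$.

a) Suppose that $\A x\preceq0$ only for $x=0$, that is, all feasible sets are
bounded. Then the statements of Theorem~\ref{thm:normal} can hold only if
$m+1=k(k+1)/2$ for an integer $k$.

b) Suppose that $m\le n(n+1)/2-2$. Then for almost every $(A_1,\dots,A_m)$, the
statements of Theorem~\ref{thm:normal} are equivalent to A\ref{ass}.
\end{corollary}

\begin{proof}
a) If the second block of \eqref{eq:normal} were present, then $d\neq0$ and
$\A(0,-d)\preceq0$. So it is absent. Since $\A$ is injective, $z$ is absent
too, and $m=k(k+1)/2-1$.

b) For almost every operator $A_1$ is invertible, and then the third block of
\eqref{eq:normal} is absent. The bound on $m$ excludes $k=n$, so the second
block is present. The range of $\A$ then contains a nonzero positive
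semidefinite matrix. Hence $\A$ lies in the closure of the set of operators
satisfying A\ref{ass}. That set is semialgebraic, so its boundary has measure
zero.
\end{proof}

\subsection{Derivation of the normal form}

A \emph{slack} for $B$ is a matrix $B-\A x$ with $x\in S(B)$. Let $Z$ be a
slack of maximum rank, and let $V=\ker Z$. Every slack vanishes on $V$, since
otherwise its average with $Z$ would have larger rank. Pataki
\cite[Theorem~2]{Pat19} proved that $B$ is well behaved if and only if the
following two conditions hold:
\begin{itemize}
\item[(G1)] $V$ is the range of an element of $\K$;
\item[(G2)] $(\A x)|_V=0$ implies $(\A x)P_V=0$.
\end{itemize}
His statement uses coordinates in which $Z=\diag(I,0)$. We need it only to
connect statement 3) with the other three.

The following lemma is the main step. It shows that (G2), imposed on the ranges
of all certificates, forces the extreme certificates to be tight.

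\begin{lemma}\label{lem:rigid}
Let $p=1$. Suppose that $\K$ contains a positive definite matrix, that
$A_1,\dots,A_m$ have no common nonzero null vector, and that (G2) holds
whenever $V$ is the range of a certificate. Then the range of $\A$ is a
hyperplane.
\end{lemma}

\begin{proof}
Let $L$ be the range of $\A$, and put $\tau(q)=q(q+1)/2-1$. Suppose that $R$
has $q$ columns and that $RR^T$ is a certificate, with range $V$. By (G2), the
maps $X\mapsto XR$ and $X\mapsto X|_V$ have the same kernel on $L$. Since
$W(V)\ne\{0\}$ and $\dim V\le q$, relation \eqref{eq:dim} gives
\begin{equation}\label{eq:count}
\dim\{XR:X\in L\}\le\tau(q).
\end{equation}
There is no certificate of rank one, because \eqref{eq:count} with $q=1$ would
produce a common null vector.

Let $Y$ be an extreme certificate, of rank $r\ge2$. Choose orthonormal
coordinates in which its range is spanned by the first $r$ unit vectors, and
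partition all matrices accordingly. Put $L_0=\{X\in L:X_{11}=0\}$, and write
$L=L_0\oplus L_1$. By \eqref{eq:BP}, $\dim L_1=\tau(r)$. By (G2), $X_{12}=0$
for all $X\in L_0$. We claim that $L_0=\{0\}$. Assuming the contrary, we
construct a certificate near $Y$ that violates \eqref{eq:count}.

Consider the cone
\[
\K_0=\{Y'\succeq0\text{ of order }n-r:\ \langle X_{22},Y'\rangle=0
\text{ for all }X\in L_0\}.
\]
It contains the lower right block of every element of $\K$, and hence a
positive definite matrix. This matrix is a sum of extreme elements of $\K_0$.
Since $L_0\ne\{0\}$, one of them, say $Y'$, satisfies $X_{22}Y'\ne0$ for some
$X\in L_0$. Let $r'=\rank Y'$ and $q=\max\{r,r'\}$. Write $Y_{11}=R_1R_1^T$ and
$Y'=R_2R_2^T$, where $R_1$ and $R_2$ both have $q$ columns.
Lemma~\ref{lem:rank}b), applied to $\K_0$, shows that the matrices
$R_2^TX_{22}R_2$ with $X\in L_0$ form a space of dimension $\tau(r')$.
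Together with the choice of $Y'$, this gives
\begin{equation}\label{eq:lower}
\dim\{X_{22}R_2:X\in L_0\}\ge\max\{1,\tau(r')\}.
\end{equation}

For $F\in\R^{r\times q}$ and $s\in\R$, put
\[
R=\begin{pmatrix}F\\ sR_2\end{pmatrix}.
\]
If $X\in L_0$, then $\langle X,RR^T\rangle=s^2\langle X_{22},Y'\rangle=0$.
Next consider the equations $\langle X,RR^T\rangle=0$, where $X$ runs through a
basis of $L_1$. They hold at $(F,s)=(R_1,0)$, and there their gradients with
respect to $F$ are $2X_{11}R_1$. These gradients are linearly independent,
because $X\mapsto X_{11}$ is injective on $L_1$ and $R_1$ has full row rank.
By the implicit function theorem, the equations have a solution $F(s)$ for
small $s$, with $F(s)\to R_1$ as $s\to0$. For this choice of $F$, the matrix
$RR^T$ is a certificate.

Take $s\ne0$ small. The upper block of $XR$ is $X_{11}F(s)+sX_{12}R_2$. As a
function of $X$ it is injective on $L_1$, since this is true at $s=0$. On $L_0$
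the upper block vanishes, and the lower block is $sX_{22}R_2$. Hence, by
\eqref{eq:lower},
\[
\dim\{XR:X\in L\}\ge\tau(r)+\max\{1,\tau(r')\}>\max\{\tau(r),\tau(r')\}
=\tau(q),
\]
where we used $\tau(r)>0$. This contradicts \eqref{eq:count} and proves the
claim.

Thus every extreme certificate is tight, and $H(\A)<\infty$ by
Theorem~\ref{thm:system}. Since $\A\ne0$ and A\ref{ass} fails,
Theorem~\ref{thm:single} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Clearly 1) implies 2).

\medskip\noindent
\textbf{2) implies 3).} Fix a feasible $B$ and a slack $Z=B-\A\bar x$ of
maximum rank. Put $V=\ker Z$ and $N=\{h:(\A h)P_V=0\}$. Every slack vanishes on
$V$, so $S(B)\subseteq\bar x+N$. Suppose that $(\A h)|_V\preceq0$.
Lemma~\ref{lem:pert} gives $f_B(\bar x+sh)=O(s^2)$. By 2), for small $s>0$,
\[
s\dist(h,N)\le\dist(\bar x+sh,S(B))=O(s^{2\gamma}).
\]
Since $2\gamma>1$, we get $h\in N$. This proves (G2). It also shows that the
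range of $\A|_V$ contains no nonzero semidefinite matrix. By the theorem of the
alternative in $\bS(V)$, the space $W(V)$ contains a positive semidefinite
matrix with range $V$, which is (G1). Hence $B$ is well behaved. This argument
concerns one $B$ at a time, so it also yields the last assertion of the
theorem.

\medskip\noindent
\textbf{3) implies 4).} We know that (G1) and (G2) hold for every feasible
$B$, and we may assume $\A\ne0$. After an orthogonal congruence,
$\A=\diag(\A',0)$, where $\A'$ has no common nonzero null vector. The
right-hand sides $\diag(B',I)$ show that (G1) and (G2) hold for $\A'$ and every
feasible $B'$. The zero block is the third block of \eqref{eq:normal}, so we
may replace $\A$ by $\A'$.

Let $Y$ be a certificate with range $V$, and take $B=I-P_V$. Every slack is
orthogonal to $Y$, and hence vanishes on $V$. So $B$ itself is a slack of
maximum rank. It follows that (G2) holds for the range of every certificate.

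Next take $B=0$. Let $Z_0$ be a slack of maximum rank, and let $U=\ker Z_0$.
Note that $Z_0$ lies in the range of $\A$. If $U=\{0\}$, then A\ref{ass} holds
and we are done. Otherwise, (G1) provides a certificate $Y_0$ with range $U$.

Regard $\A|_U$ as an operator into the symmetric matrices on $U$. It has the
positive definite certificate $Y_0$. Its certificates are certificates of $\A$,
so it inherits (G2) on their ranges. If $u\in U$ were a common nonzero null
vector of $\A|_U$, then $uu^T$ would be a certificate, and (G2) would make $u$
a common null vector of $\A$. Thus Lemma~\ref{lem:rigid} applies, and the range
of $\A|_U$ is the hyperplane of $\bS(U)$ orthogonal to $Y_0$.

Write $Y_0=Q\diag(I_k,0)Q^T$ with $Q$ invertible, and replace $\A x$ by
$Q^T(\A x)Q$. The upper left block of order $k$ now runs through all matrices
of trace zero. Let $z$ be coordinates on the subspace of $\R^m$ where this
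block vanishes, and let $y$ be coordinates on a complement. By (G2) for $U$,
the variable $z$ appears only in the lower right block. Finally, $Q^TZ_0Q$ lies
in the range of the new operator, and equals $\diag(0,E(d))$ with $E(d)\succ0$.
Scaling $d$ gives 4).

\medskip\noindent
\textbf{4) implies 1).} Let $B$ be feasible. After a translation of $x$, we
may assume that $B\succeq0$. We first remove the third block. Write
$\A=\diag(\A',0)$, and let $(B_{3*}\ \ B_{33})$ be the last block row of $B$.
Since $B\succeq0$, the range of $B_{3*}$ lies in that of $B_{33}$. Let
$B_{33}^{+}$ be the pseudoinverse. The congruence with
\[
Q=\begin{pmatrix}I&0\\-B_{33}^{+}B_{3*}&I\end{pmatrix}
\]
leaves $\A$ unchanged and turns $B$ into $\diag(B',B_{33})\succeq0$. The third
block then affects neither $S(B)$ nor $f_B$, and we drop it. If no block
remains, there is nothing to prove. If only the second remains, A\ref{ass}
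holds. So let $k\ge1$. When the second block is absent, the terms involving it
are omitted below, and $d=0$.

Let $x=(y,z)$ with $\epsilon=f_B(x)>0$, and put $\beta=\tr B_{11}\ge0$. We
write $\kappa$ for constants that depend only on $\A$ and $B$. The matrix
$B_{11}+\epsilon I-T(y)$ is positive semidefinite with trace $\beta+k\epsilon$.
Hence $\|T(y)\|\le2\beta+(k+1)\epsilon$. Since $T$ is injective and
$D(y)+E(z)\preceq B_{22}+\epsilon I$, we get
\begin{equation}\label{eq:yz}
\|y\|\le\kappa(\beta+\epsilon),\qquad
E(z)\preceq B_{22}+\kappa(\beta+\epsilon)I .
\end{equation}

\noindent\textbf{Case 1:} $\beta\le\epsilon$. Then $\|y\|\le\kappa\epsilon$,
and it suffices to show that $(0,z-\kappa\epsilon d)\in S(B)$ for a suitable
$\kappa$. If $\beta=0$, then $B=\diag(0,B_{22})$, and this follows from
\eqref{eq:yz}. If $\beta>0$, then $B_{22}\preceq(\|B_{22}\|/\beta)\epsilon I$.
So \eqref{eq:yz} gives $E(z)\preceq\kappa\epsilon I$, and
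$\A(0,z-\kappa\epsilon d)\preceq0\preceq B$.

\noindent\textbf{Case 2:} $\epsilon<\beta$. Then $\|y\|\le\kappa$ and
$E(z)\preceq\kappa I$. Define $\hat y$ by $T(\hat y)=B_{11}-(\beta/k)I$, and
put $\hat x=(\hat y,z-\sigma d)$ with $\sigma>0$. We have
\[
\A\hat x-B\preceq
\begin{pmatrix}-(\beta/k)I&C(\hat y)^T-B_{12}\\
C(\hat y)-B_{21}&D(\hat y)-B_{22}+(\kappa-\sigma)I\end{pmatrix}.
\]
The right-hand side does not depend on $x$. We can therefore fix $\sigma$,
independently of $x$, so that $\A\hat x-B\preceq-\delta I$ with
$\delta=\beta/(2k)$. Then $\|\hat x-x\|\le\kappa$, and
\[
x+\frac{\epsilon}{\epsilon+\delta}(\hat x-x)\in S(B).
\]
In both cases $\dist(x,S(B))\le\kappa\epsilon$.
\end{proof}

\section{Linear convergence of the restarted algorithms}

In this section, we show that the conditions above describe exactly when the
two restarted algorithms of \cite{DL} converge linearly.

Let $\A\ne0$. The function $f_B$ is Lipschitz continuous with constant
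$M=\max_{\|x\|\le1}\|\A x\|$. Let $\phi_B(x)$ be the squared Frobenius distance
from $\A x-B$ to the negative semidefinite cone, and let
$\|\A\|=\max_{\|x\|\le1}\|\A x\|_F$. The gradient of $\phi_B$ is
$2\|\A\|^2$-Lipschitz continuous, and
\begin{equation}\label{eq:phi}
f_B^2\le\phi_B\le nf_B^2,\qquad\|\nabla\phi_B\|\le2\|\A\|\sqrt{\phi_B}.
\end{equation}
Each algorithm repeats a phase that maps a point $x$ to a point $x^+$.

\medskip\noindent
\textbf{The non-smooth algorithm}, with parameters $K$ and $\eta$. Starting at
$x$, take $K$ subgradient steps for $f_B$ with stepsize $\eta f_B(x)$. Let
$x^+$ be the best point found.

\medskip\noindent
\textbf{The smooth algorithm}, with parameter $K$. Starting at $x$, take $K$
steps of Nesterov's method for $\phi_B$, with Lipschitz constant $2\|\A\|^2$.
Let $x^+$ be the last point.

\medskip
Let $x_\nu$ be the point after $\nu$ phases, and let $\mathcal B$ be a nonempty
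set of feasible right-hand sides. We say that an algorithm \emph{converges
linearly on} $\mathcal B$ if there are parameters and constants $\kappa$ and
$\rho\in(0,1)$ such that
\[
f_B(x_\nu)\le\kappa\rho^\nu f_B(x_0)\qquad
\text{for all }B\in\mathcal B,\ x_0\in\R^m,\ \nu\ge0 .
\]
In the next theorem, sufficiency is the argument of \cite{DL}. Necessity is a
familiar path length argument; see \cite{NNG} for a converse of this kind for
the gradient method.

\begin{theorem}\label{thm:alg}
Each of the two algorithms converges linearly on $\mathcal B$ if and only if
$H=\sup_{B\in\mathcal B}H(\A,B)$ is finite. In that case, a non-smooth phase
with $K=\lceil4M^2H^2\rceil$ and $\eta=H/(M\sqrt K)$ at least halves $f_B$, and
a smooth phase with $K=\lceil4\|\A\|H\rceil$ at least halves $\phi_B$.
\end{theorem}

\begin{proof}
Let $H<\infty$ and $x\notin S(B)$, and put $\delta=\dist(x,S(B))\le Hf_B(x)$.
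The standard estimates for the two methods \cite{Nes,DL} give, respectively,
\begin{align*}
f_B(x^+)&\le\frac{\delta^2}{2K\eta f_B(x)}+\frac{\eta f_B(x)M^2}{2}
\le\frac{MH}{\sqrt K}f_B(x)\le\frac12f_B(x),\\
\phi_B(x^+)&\le\frac{8\|\A\|^2\delta^2}{K^2}
\le\frac{8\|\A\|^2H^2}{K^2}\phi_B(x)\le\frac12\phi_B(x).
\end{align*}
By \eqref{eq:phi}, both algorithms converge linearly on $\mathcal B$.

For the converse, fix any parameters. We claim that $\|x^+-x\|\le af_B(x)$,
with $a$ independent of $B$ and $x$. For the non-smooth algorithm, take
$a=K\eta M$. In the smooth algorithm, each point equals $x$ plus a fixed linear
combination of the gradients at earlier points. By \eqref{eq:phi},
\[
\|\nabla\phi_B(u)\|\le2\sqrt n\,\|\A\|f_B(x)+2\|\A\|^2\|u-x\|,
\]
so the claim follows by induction over the $K$ steps. Linear convergence now
gives $\sum_\nu\|x_{\nu+1}-x_\nu\|\le a\kappa f_B(x_0)/(1-\rho)$. Hence $x_\nu$
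converges, its limit lies in $S(B)$, and $H\le a\kappa/(1-\rho)$.
\end{proof}

Combining this with Theorems~\ref{thm:system}, \ref{thm:single} and
\ref{thm:normal}, we obtain the following.

\begin{corollary}
Consider either algorithm. It converges linearly on the set of all feasible
right-hand sides if and only if every extreme certificate is tight. For $p=1$,
this means that A\ref{ass} holds or that the range of $\A$ is the hyperplane
orthogonal to a positive definite matrix. Also for $p=1$, it converges linearly
on $\{B\}$ for every feasible $B$ if and only if $\A$ has the normal form
\eqref{eq:normal}.
\end{corollary}

The analysis of the bundle-level method in \cite{DL} uses A\ref{ass} only
through the error bound. It therefore applies with $H(\A,B)$ in place of $\mu$.
We do not claim a converse for that method, because its steps need not be
bounded by a multiple of $f_B$.

\section{A special case}

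In this section, we return to linear inequalities. If all blocks have order
one, then $\A|_V$ and $\A_{J(V)}$ have the same kernel. So every extreme
certificate is tight, and Theorem~\ref{thm:system} reduces to Hoffman's
theorem. One block of order two changes the situation, even if all the matrices
$A_i$ remain diagonal.

\begin{theorem}\label{thm:hard}
Deciding whether $H(\A)<\infty$ is coNP-hard. This holds for rational diagonal
matrices $A_i$, with one block of order two and all other blocks of order one.
\end{theorem}

\begin{proof}
We use the NP-complete subset sum problem \cite{GJ}. Given positive integers
$w_1,\dots,w_\ell$ and $b$, it asks whether $\sum_iw_i\xi_i=b$ for some
$\xi\in\{0,1\}^\ell$. Let $x=(u,v)\in\R^\ell\times\R$. Let $\A x$ have the
scalar blocks $u_i+w_iv$ and $u_i$ for $i=1,\dots,\ell$, and the matrix block
\[
-\Big(\sum_iu_i\Big)I_2-v\diag\big(b-\tfrac12,\ b+\tfrac12\big).
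\]
An element of $\K$ consists of scalars $\xi_i,\xi_i'\ge0$ and a matrix
$Y\succeq0$ of order two, such that
\begin{equation}\label{eq:subset}
\xi_i+\xi_i'=\tr Y\quad(i=1,\dots,\ell),\qquad
\sum_iw_i\xi_i=\big(b-\tfrac12\big)Y_{11}+\big(b+\tfrac12\big)Y_{22}.
\end{equation}
Every certificate has $Y\ne0$, and we normalize it by $\tr Y=1$. Let $V$ be its
range. Then $J(V)$ contains the matrix block and at least one of the two scalar
blocks for each $i$. So $\A_{J(V)}x=0$ forces first $v=0$ and then $u=0$. Thus
$\rank\A_{J(V)}=\ell+1$, and also $t(V)\ge\ell+1$.

If an extreme certificate is not tight, then $t(V)=\ell+1$. This forces
$\xi\in\{0,1\}^\ell$. By \eqref{eq:subset}, the integer $\sum_iw_i\xi_i$ lies
in $[b-\frac12,b+\frac12]$, so it equals $b$.

Conversely, let $\xi$ solve the subset sum problem. Put $\xi_i'=1-\xi_i$, and
let all four entries of $Y$ equal $1/2$. This is a certificate with
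$t(V)=\ell+1$. The matrix block of any element of $W(V)$ is a multiple of $Y$,
and the first $\ell$ equations in \eqref{eq:subset} then determine its scalar
blocks. So the certificate is extreme, and it is not tight.

By Theorem~\ref{thm:system}, $H(\A)<\infty$ if and only if the subset sum
problem has no solution.
\end{proof}

\section{Conclusions}

We have determined how far the assumption of \cite{DL} can be weakened if all
feasible right-hand sides are to be covered. For a single LMI, a rate
independent of $B$ allows only one further family of nonzero operators. If the
rate may depend on $B$, the admissible operators are those of the form
\eqref{eq:normal}. These are also the operators for which every feasible
right-hand side is well behaved. For systems of LMIs, a Hoffman constant exists
exactly when all extreme certificates are tight, and this is coNP-hard to
decide. Two questions remain open here: the analogue of
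Theorem~\ref{thm:normal} for several blocks, and the exact class of operators
on which the bundle-level method converges linearly.

\end{document}
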